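# The Critical Margin of Clean-Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean-label attacker adds correctly labeled examples to a training set so that one chosen test point is misclassified. Blum, Hanneke, Qian and Shao showed that halfspaces with a margin can be learned under such attacks, but left a gap exponential in the dimension between their upper and lower bounds. We close this gap up to absolute constants. In every dimension $d\ge3$ and for every margin $\gamma$, the sample complexity is $\Theta((N+\log(1/\delta))/\varepsilon)$, where $N$ is the size of the largest spherical code in $\mathbb R^{d-1}$ with inner products at most $1-\frac{3\sqrt3}{4}\gamma$. Consequently, there is a *critical margin* $4/(3\sqrt3)$. The sample complexity is exponential in $d$ below it, linear in $d$ at it, and dimension-free above it. We also treat attackers limited to $t$ examples. When $\min\{d,\gamma^{-2}\}$ exceeds a constant and $t$ is polynomial in $d/\gamma$, the same formula holds with $t\min\{d,\gamma^{-2}\}$ in place of $N$. The proofs build on the link between constellations and spherical codes that Bangachev, Bresler, Noman and Polyanskiy found in contrastive learning.

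## 1 Introduction

**Background.** Checking labels does not make a training set safe. A few correctly labeled examples can change a model's prediction on a chosen input while leaving its accuracy intact [SHN+18]. Blum, Hanneke, Qian and Shao [BHQS21] turned this into a learning model, which we state for halfspaces.

Inputs lie in the unit ball $\mathbb B^d$. A target $h$ is given by a unit vector $w$ and a bias $b$, with $h(x)=+1$ if $\langle w,x\rangle\ge b$ and $h(x)=-1$ otherwise. The data distribution $D$ has *margin* $\gamma$, meaning that it is supported on
$$\mathcal X_h=\{x\in\mathbb B^d:\ |\langle w,x\rangle-b|\ge\gamma\}.$$
The attacker sees $h$, a labeled sample $S\sim D^m$ and the test point $x$. It adds a finite multiset $P$ of at most $t$ points of $\mathbb B^d$, labeled by $h$, where $t\in\{1,2,\dots,\infty\}$. These points need not respect the margin. A possibly randomized learner $\mathcal A$ receives the unordered multiset $S\cup P$. Its *attackable rate* is
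$$\mathsf{atk}(S)=\mathbb E_{x\sim D}\ \sup_P\ \Pr_{\mathcal A}\big[\mathcal A(S\cup P)(x)\ne h(x)\big].$$
Let $M_t=M_t(d,\gamma,\varepsilon,\delta)$ be the least $m$ for which some learner has $\Pr[\mathsf{atk}(S)>\varepsilon]\le\delta$ for all such $h$ and $D$.

Prior work leaves two gaps.

*1. It is not known when the dimension matters, or how much.* Without an attacker, every fixed margin gives dimension-free learning. With one, [BHQS21] prove an upper bound of order $\gamma^{-d}(d\log(1/\gamma)+\log(1/\delta))/\varepsilon$, and a lower bound $e^{\Omega(d)}$ at a constant margin. These bounds do not identify the exponent. They also do not say whether a large margin removes the dependence on $d$.

*2. The effect of the budget is known only for worst-case classes.* A class of VC dimension $V$ can be learned from $\tilde O(tV/\varepsilon)$ samples, and some class requires $\Omega(tV/\varepsilon)$ [BHQS21]. Clean-label lower bounds do not follow from the VC dimension, however. Intersection-closed classes, for example, pay nothing for $t$ [BHQS21]. So this result does not settle the case of halfspaces with a margin.

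**Problem 1.** *Determine $M_t(d,\gamma,\varepsilon,\delta)$ up to constants that depend on neither $d$ nor $\gamma$.*

**Our Contributions.** We solve Problem 1 for the unlimited attacker in every dimension $d\ge3$, and for polynomial budgets once $\min\{d,\gamma^{-2}\}$ exceeds a constant. Let $\mathsf N_{\mathsf{SC}}(n,\alpha)$ be the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $\alpha$. Throughout,
$$\gamma_\star=\frac4{3\sqrt3}\approx0.77,\qquad N=\mathsf N_{\mathsf{SC}}\Big(d-1,\ 1-\frac\gamma{\gamma_\star}\Big),\qquad V=\min\{d,\gamma^{-2}\}.$$

**1. The Sample Complexity Is the Size of a Spherical Code.** Theorem 3.1 shows that $M_\infty$ is within absolute constants of $(N+\log(1/\delta))/\varepsilon$. Changing the angle of a code by a constant factor can change its size by a factor exponential in $d$. Our upper and lower bounds therefore use exactly the same angle and the same dimension. The optimal learner compares the values of two second-order cone programs.

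**2. A Critical Margin.** The curse of dimensionality holds precisely when $\gamma<\gamma_\star$ (Corollary 1).

**3. The Price of a Poison Point.** In the range of budgets above, each poison point costs the learner $\Theta(V/\varepsilon)$ samples, as much as learning the target once without an attacker (Theorem 3.4). At constant $\varepsilon$ and $\delta$, we determine $M_t$ for all $d,\gamma,t$ up to a factor $\log(2t)$: it is $\min\{tV,N\}$.

## 2 Background and Prior Work

**Clean-Label Poisoning.** The closest work is [BHQS21], whose margin parameter is twice ours. Besides the bounds above, they show that halfspaces without a margin cannot be learned against an unlimited attacker when $d\ge2$. Their attack reflects the data distribution about the line through the test point. We use their reflection in Construction 1.

**Bounded Budgets and Related Models.** Voting over subsamples is the standard defense against a bounded attacker [LF21, JCG21, BHQS21, GKM21]. Optimal rates for attackers who may also use wrong labels are given in [HKM+22]. Our upper bound for finite $t$ is a version of this voting argument, and the new part of Theorem 3.4 is the lower bound. Other work on correctly labeled insertions lets the learner abstain [GHMS23, EG26, YB26] or measures the overall error [LPS26]. These results do not address Problem 1.

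**Constellations.** Bangachev, Bresler, Noman and Polyanskiy [BBNP25] characterize the minimizers of contrastive losses as *constellations*: families of pairs in which matching inner products exceed mismatched ones by a margin. We need their version with one threshold per row, which amounts to
$$\langle v_i,x_i\rangle-\langle v_i,x_j\rangle\ge\gamma\qquad\text{for all } i\ne j.\tag{1}$$
For halfspaces, (1) is a quantitative form of the star sets of [HY15].

We take two ideas from [BBNP25]. They build constellations by appending constant coordinates to a spherical code, and they bound the size of a constellation through the midpoints $(v_i+x_i)/2$. Their two bounds have different exponents. Ours match because we design the learner so that weighted midpoints themselves form spherical codes, at exactly the angle the attacker can achieve. The fact that adding $v_i$ to $x_i$ separates points goes back to Minty [Min62]. Pushing points outward to a sphere goes back to Dudley [Dud74].

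**Spherical Codes.** We use the following classical facts for $n\ge2$. The first line is due to Rankin [Ran55].
$$\mathsf N_{\mathsf{SC}}(n,\alpha)=\min\{n+1,\lfloor1-1/\alpha\rfloor\}\ \text{ for }-1\le\alpha<0,\qquad \mathsf N_{\mathsf{SC}}(n,0)=2n,\tag{2}$$
$$\mathsf N_{\mathsf{SC}}(n,\alpha)\ge(1-\alpha^2)^{-(n-1)/2}\ \text{ for }0\le\alpha<1.\tag{3}$$
Inequality (3) is the covering bound [Sha59]. The caps of angle $\arccos\alpha$ around a maximal code cover the sphere, and each has measure at most $(1-\alpha^2)^{(n-1)/2}$.

**Conventions.** We assume $d\ge3$, $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/8]$. By (2), $N\ge3$. We may assume $|b|\le2$, since a larger bias gives the same classifier and the same set $\mathcal X_h$ as $b=\pm2$. Learners are measurable, and logarithms are natural unless marked. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## 3 Main Results

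### 3.1 Characterization of the Sample Complexity

**Theorem 3.1 (Sample Complexity via Spherical Codes).**
$$M_\infty(d,\gamma,\varepsilon,\delta)\ \asymp\ \frac{\mathsf N_{\mathsf{SC}}(d-1,\,1-\gamma/\gamma_\star)+\log(1/\delta)}{\varepsilon}.$$

We prove the upper bound in Section 3.2 and the lower bound in Section 3.3. Substituting (2) and (3) gives three regimes.

**Corollary 1 (The Critical Margin).** *Let $\delta=1/8$.*

1. *If $\gamma>\gamma_\star$, then $M_\infty\asymp\min\{d,(\gamma-\gamma_\star)^{-1}\}/\varepsilon$.*
2. *If $\gamma=\gamma_\star$, then $M_\infty\asymp d/\varepsilon$.*
3. *If $\gamma<\gamma_\star$, then $M_\infty\gtrsim\big(1-(1-\gamma/\gamma_\star)^2\big)^{-(d-2)/2}/\varepsilon$.*

A closed formula in the third regime would solve a classical packing problem. At $\gamma=\gamma_\star/2$, for instance, $N$ is the kissing number of $\mathbb R^{d-1}$.

### 3.2 An Optimal Learner and Cardinality Bounds

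A certificate for the label $y$ at $x$ is a direction that separates $x$ from all examples labeled $-y$ by a gap of at least $\gamma$. The true label always has one. When both labels have one, our learner prefers a large gap and a direction poorly aligned with $x$.

**Definition 1 (The Radial Rule).** For a labeled multiset $T$, a point $x$ and $y\in\{\pm1\}$, let
$$\Phi_y=\min\Big\{\langle v,x\rangle-\frac\tau{4\gamma}\ :\ \|v\|\le1,\ \ \gamma\le\tau\le3,\ \ \langle v,x-z\rangle\ge\tau\ \text{ for all }(z,-y)\in T\Big\},$$
where $\min\emptyset=+\infty$. Predict $+1$ if $\Phi_{+1}\le\Phi_{-1}$, and $-1$ otherwise.

Fix the target. For $x\in\mathcal X_h$ with label $y$, write $u=yw$ and $a=|\langle w,x\rangle-b|-\gamma\ge0$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. Given a finite $S\subset\mathcal X_h$, call $x$ *exposed* if there are $\|v\|\le1$ and $\tau\in[\gamma,3]$ such that
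$$\langle v,x-z\rangle\ge\tau\ \text{ for all }z\in S\text{ with }h(z)=y,\qquad\langle v-u,x\rangle\le\frac{\tau-\gamma-a}{4\gamma}.\tag{4}$$
The set $\mathcal E(S)$ of exposed points is compact and shrinks as $S$ grows. It does not depend on the attacker.

**Observation 1.** *The radial rule satisfies $\mathsf{atk}(S)\le D(\mathcal E(S))$.*

*Proof.* Let $T=S\cup P$. Every point $z$ labeled $-y$ satisfies $\langle u,x-z\rangle\ge\gamma+a$, and $\gamma+a\le3$. Hence $\Phi_y\le\langle u,x\rangle-(\gamma+a)/(4\gamma)$. A mistake at $x$ forces $\Phi_{-y}\le\Phi_y$, and then a minimizer for $\Phi_{-y}$ satisfies (4). ∎

The critical margin comes from one identity. Put
$$\mu=\frac2{\sqrt3},\qquad R=\frac{\sqrt{32}}3,\qquad\text{so that}\qquad\frac{R^2}{4\mu}=\gamma_\star.$$
For a unit vector $u$ and any $v,x$, expanding the squares gives
$$\Big\|v+\mu x-\frac u3\Big\|^2+\frac13\|u+v-\mu x\|^2=\frac43\Big(\|v\|^2+\mu\langle v-u,x\rangle\Big)+\frac49+\frac{16}9\|x\|^2.$$
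Since $\Pi u=0$, it follows for $\|x\|\le1$ that
$$\|v\|^2+\mu\langle v-u,x\rangle\le1\quad\Longrightarrow\quad\|\Pi(v+\mu x)\|\le R.\tag{5}$$
If $a=0$ and $\tau=\gamma$, then (4) gives the hypothesis of (5) directly. In general we first rescale $v$. The computation is in Appendix A.1.

**Proposition 1 (Exposed Points Have Short Midpoints).** *If $x\in\mathcal E(S)$ has label $y$, then there is a vector $v$ with*
$$\|v\|\le\tfrac32,\qquad\|\Pi(v+\mu x)\|\le R,\qquad\langle v,x-z\rangle\ge\gamma+\tfrac a{16}\ \text{ for all }z\in S\text{ with }h(z)=y.$$

Thus points of one label that are each exposed relative to the others form a constellation (1) with short midpoints. Such constellations are small.

**Theorem 3.2 (Constellations with Short Midpoints).** *Let $u\in\mathbb R^d$ be a unit vector and $\Pi$ the projection onto $u^\perp$. Let $\{(v_i,x_i,a_i)\}_{i\in I}$ be a finite family with $\|x_i\|\le1$, $\|v_i\|\le3/2$ and $a_i\ge0$. Suppose that for all $i$ and all $j\ne i$,*
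$$a_i-a_j=\langle u,x_i-x_j\rangle,\qquad\langle v_i,x_i-x_j\rangle\ge\gamma+\tfrac{a_i}{16},\qquad\|\Pi(v_i+\mu x_i)\|\le R.$$
*Then $|I|\le865N$.*

*Proof.* If $\|\Pi v_i\|<\gamma/2$, then $\langle\Pi v_i,x_i-x_j\rangle<\gamma$, so $\langle u,v_i\rangle(a_i-a_j)>0$ for every $j\ne i$. Hence $a_i$ is the strict maximum or the strict minimum. At most two indices behave this way, and we discard them.

For every other $i$, continuity gives $s_i\ge1$ such that
$$c_i=\Pi(s_iv_i+\mu x_i)/R$$
is a unit vector in $u^\perp$. Note that $s_i\le2(R+\mu)/\gamma<7/\gamma$.

Give $i$ *level* $k\ge0$ if $9^k\le s_i<9^{k+1}$. At level $k$, the number $\beta_i=s_i\langle u,v_i\rangle$ has absolute value at most $\frac{27}2\,9^k$. Cut this range into $432$ intervals of length $9^k/16$. If $i\ne j$ have the same level $k$ and the same interval, then
$$\begin{aligned}\langle\Pi(s_iv_i-s_jv_j),\Pi(x_i-x_j)\rangle&=s_i\langle v_i,x_i-x_j\rangle+s_j\langle v_j,x_j-x_i\rangle-(\beta_i-\beta_j)(a_i-a_j)\\&\ge9^k\Big(2\gamma+\frac{a_i+a_j}{16}-\frac{|a_i-a_j|}{16}\Big)\ \ge\ 2\cdot9^k\gamma.\end{aligned}$$
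The inequality $\|p+q\|^2\ge4\langle p,q\rangle$ now yields
$$\|c_i-c_j\|^2\ge\frac{8\mu\,9^k\gamma}{R^2}=9^k\rho^2,\qquad\text{where }\rho^2=\frac{2\gamma}{\gamma_\star}.$$

Let $\mathsf P(r)$ be the largest size of a subset of $\mathbb S^{d-2}$ with pairwise distances at least $r$. Then $\mathsf P(\rho)=N$, and level $k$ contains at most $432\,\mathsf P(3^k\rho)$ indices.

For $r\le2$ we have $\mathsf P(r)\ge2\mathsf P(3r)$. Indeed, since $d\ge3$, we can give each point of a $3r$-separated set a companion at distance exactly $r$, and the enlarged set is $r$-separated. Every occupied level has $9^k\rho^2<14/\gamma_\star<36$, so $3^{k-1}\rho<2$. Therefore $\mathsf P(3^k\rho)\le2^{-k}N$. Summing over levels gives $|I|\le2+864N\le865N$. ∎

It remains to pass from counting to probability. We use the martingale argument of [ACSZ23], which is short here because $\mathcal E$ is monotone. See Appendix A.2.

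**Proposition 2 (From Leave-One-Out to High Probability).** *Suppose that every finite sequence $x_1,\dots,x_n\in\mathcal X_h$ has at most $s$ indices $i$ with $x_i\in\mathcal E(\{x_j\}_{j\ne i})$. Then, for $S\sim D^{2m}$,*
$$\Pr[D(\mathcal E(S))>\varepsilon]\le e^{s-m\varepsilon/4}.$$

*Proof of the upper bound in Theorem 3.1.* Apply Proposition 1 and Theorem 3.2 to each of the two labels. This verifies the hypothesis of Proposition 2 with $s=1730N$. By Observation 1, $2\lceil4(s+\log(1/\delta))/\varepsilon\rceil$ samples suffice. ∎

### 3.3 Constructions of Attacks

Each of our attacks makes two targets that disagree on the test point produce the same poisoned sample.

**Definition 2 (Flip System).** A *flip system* consists of a probability space $\Omega$ of states, a finite set $I$ with the uniform measure, and an extra index $0$, together with the following data.

- Each state $\omega$ has a target $h_\omega$ and correctly labeled examples $Z_\omega(j)$, $j\in I\cup\{0\}$, whose inputs lie in $\mathcal X_{h_\omega}$.
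- There is a measure-preserving involution $(\omega,i)\mapsto(\omega',i')$ of $\Omega\times I$ such that $Z_{\omega'}(i')$ is $Z_\omega(i)$ with its label reversed.

We call $Z_{\omega'}(j)$ the *twin* of $Z_\omega(j)$. Let $\nu$ put mass $1-8\varepsilon$ on $0$ and spread mass $8\varepsilon$ uniformly over $I$. For independent $(\omega,i)$ and $j\sim\nu$, define
$$p_{\mathsf{move}}=\Pr[Z_{\omega'}(j)\ne Z_\omega(j)],\qquad p_{\mathsf{bad}}=\Pr[h_\omega\text{ disagrees with the label of }Z_{\omega'}(j)].$$

**Proposition 3 (Flip Systems Defeat Every Learner).** *Suppose that $m\,p_{\mathsf{bad}}\le1/8$, and that either $m\le t$ or $m\,p_{\mathsf{move}}\le t/8$. Then every learner using $m$ samples has $\Pr[\mathsf{atk}(S)>\varepsilon]\ge1/7$ for some target and some distribution with margin $\gamma$.*

The attacker adds the twins that differ from their originals. The proof is in Appendix B.

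**Construction 1 (Mirrored Constellations).** Take unit vectors $z_j\in\mathbb R^{k-1}$ and a number $g>0$. Let $e$ be the last basis vector of $\mathbb R^k$, and set
$$\xi_j=\Big(\sqrt{\tfrac23}\,z_j,\ \tfrac1{\sqrt3}\Big),\qquad H_j=2\xi_j\xi_j^\top-\mathrm{Id}.$$
A state is $\omega=(O,\sigma)$, where $O$ is a Haar orthogonal matrix and $\sigma$ is an independent uniform sign. Define
$$x_\omega(j)=O\xi_j,\qquad F_\omega(x)=\sigma\Big(\langle Oe,x\rangle-\tfrac1{\sqrt3}+g\Big),\qquad\omega^i=(OH_i,-\sigma).$$

The map $\omega\mapsto\omega^i$ is a measure-preserving involution. We have
$$\langle e,H_i\xi_j\rangle=\tfrac2{\sqrt3}\langle\xi_i,\xi_j\rangle-\tfrac1{\sqrt3}=\tfrac1{\sqrt3}-\gamma_\star\big(1-\langle z_i,z_j\rangle\big).$$
Consequently,
$$\sigma F_\omega(x_\omega(j))=g,\qquad x_{\omega^i}(i)=x_\omega(i),\qquad-\sigma F_\omega(x_{\omega^i}(j))=\gamma_\star\big(1-\langle z_i,z_j\rangle\big)-g.\tag{6}$$
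The triple $u=e$, $x=\xi_i$, $v=H_ie$ attains equality in both inequalities of (5). This is why the attack and the learner meet.

**Theorem 3.3 (Lower Bound via Spherical Codes).** *For every $t$,*
$$M_t\ge\min\Big\{t,\frac N{256\varepsilon}\Big\}\qquad\text{and}\qquad M_t\ge\frac{\log(1/\delta)}{6\varepsilon}.$$

*Proof.* We first make the code strict, so that no twin lies on a decision boundary. Take a code $\{\zeta_j\}$ of size $N$. Choose a unit vector $p$ that has positive inner product with at least half of the code, and keep only those points. For small $\eta>0$ they satisfy $\|\zeta_j-\eta p\|<1$. So there are $s_j>1$ for which $z_j=s_j\zeta_j-\eta p$ is a unit vector. Then
$$\|z_i-z_j\|^2=(s_i-s_j)^2+s_is_j\|\zeta_i-\zeta_j\|^2>\|\zeta_i-\zeta_j\|^2.$$
Hence $\gamma_\star(1-\langle z_i,z_j\rangle)>\gamma$ for $i\ne j$. Index these vectors by $I\cup\{0\}$, where $|I|\ge\lceil N/2\rceil-1\ge N/4$.

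Apply Construction 1 with $k=d$ and $g=\gamma$. Let $h_\omega$ be the halfspace $\{F_\omega\ge0\}$, let $Z_\omega(j)=(x_\omega(j),\sigma)$, and let $(\omega',i')=(\omega^i,i)$. By (6), this is a flip system, and the twin with index $j$ is mislabeled only if $j=i$. So $p_{\mathsf{bad}}=8\varepsilon/|I|\le32\varepsilon/N$. Proposition 3 gives the first bound.

For the second, put mass $1-3\varepsilon$ on $e$ and mass $3\varepsilon$ on $-e$. Consider the targets $(w,b)=(e,0)$ and $(e,-2)$. With probability at least $e^{-6\varepsilon m}$, the sample contains only $e$. For one of the two targets, the learner then errs at $-e$ with probability at least $1/2$, so $\mathsf{atk}(S)>\varepsilon$. Success therefore requires $e^{-6\varepsilon m}\le\delta$. ∎

Taking $t=\infty$ completes the proof of Theorem 3.1.

### 3.4 Attackers with a Budget

**Theorem 3.4 (The Price of a Poison Point).** *Let $t$ be finite.*

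1. *Always, $M_t\lesssim\big(\min\{tV,N\}+\log(1/\delta)\big)/\varepsilon$.*
2. *There is an absolute constant $C$ such that for every integer $K\ge1$, if $V\ge CK$ and $t\le(2^{\gamma^2d}/\gamma)^K$, then*
$$M_t\gtrsim\frac{tV/K^2+\log(1/\delta)}\varepsilon.$$
3. *Always, $M_t\gtrsim\min\{tV,N\}/\log(2t)$.*

For fixed $K$, parts 1 and 2 match. Since $d/\gamma\le(2^{\gamma^2d}/\gamma)^3$, they cover every budget polynomial in $d/\gamma$, as well as budgets exponential in $\gamma^2d$.

*Proof Sketch.* The complete argument is in Appendix C. The attack of Theorem 3.3 mirrors the entire sample. To mirror only a fraction of order $1/V$, we put independent copies of Construction 1 in about $V$ orthogonal subspaces. Each copy may then be too small to hold a large code. We compensate by making each example a sum of $r$ code points from different copies. A twin is mislabeled only if it shares at least half of its code points with the test point, which has probability exponentially small in $r$. ∎

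## 4 Limitations and Future Directions

Theorem 3.1 settles the unlimited attacker for $d\ge3$. We made no attempt to optimize its constants, and the halving step in Theorem 3.2 does not apply when $d=2$. The radial rule needs to know $\gamma$, and its output need not be a halfspace. We do not know the critical margin for learners that must output one.

For finite budgets, our bounds are not tight everywhere. Outside the range of part 2 of Theorem 3.4, a factor of at most $\log(2t)$ remains at constant $\varepsilon$ and $\delta$, and we have not determined the dependence on $\varepsilon$ in general. Multiclass linear classifiers and margins in other norms are natural next cases.

## A Omitted Proofs from Section 3.2

### A.1 Short Midpoints: Proof of Proposition 1

Let $(v,\tau)$ satisfy (4), and set
$$\theta=\frac{\gamma+a/16}\tau,\qquad\Delta=\frac{\gamma+a-\tau}\gamma.$$
We show that $\theta v$ has the required properties. The gap $\gamma+a/16$ follows from the choice of $\theta$. By (4), $\langle v-u,x\rangle\le-\Delta/4$. Since $|\langle v,x\rangle|\le1$,
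$$G:=\|\theta v\|^2+\mu\langle\theta v-u,x\rangle-1\ \le\ \theta^2-1+\mu|\theta-1|-\frac{\mu\Delta}4.$$
By (5), the midpoint bound holds whenever $G\le0$. The norm bound $\|\theta v\|\le3/2$ needs checking only when $\theta>1$.

*Case 1: $\theta\le2/3$.* Directly, $\|\Pi(\theta v+\mu x)\|\le2/3+\mu<1.83<R$.

*Case 2: $2/3<\theta\le1$.* Here $\tau=(\gamma+a/16)/\theta\le\gamma/\theta+a$. So $-\Delta\le1/\theta-1\le\frac32(1-\theta)$, and
$$G\le(1-\theta)\Big(-1-\theta+\mu+\frac{3\mu}8\Big)\le(1-\theta)\Big(\frac{11\mu}8-\frac53\Big)\le0.$$

*Case 3: $\theta>1$.* Here $\Delta>0$. Also $\Delta\le8$, because $\langle v-u,x\rangle\ge-2$. Using $\tau\ge\gamma$ in both the numerator and the denominator,
$$\theta-1=\frac{\gamma-\tau+a/16}\tau\le\frac{\gamma-\tau+a}{16\gamma}=\frac\Delta{16}\le\frac12.$$
Thus $\|\theta v\|\le3/2$, and
$$G\le(\theta-1)(\theta+1+\mu)-\frac{\mu\Delta}4\le\frac\Delta{16}\Big(\frac52-3\mu\Big)<0.\qquad∎$$

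### A.2 High-Probability Bound: Proof of Proposition 2

Let $X_1,\dots,X_{2m}$ be the sample. Put $p_j=D(\mathcal E(X_1,\dots,X_j))$ and $Y_j=\mathbf 1[X_j\in\mathcal E(X_1,\dots,X_{j-1})]$. All sums below run over $m<j\le2m$.

Let $\mathcal G_j$ be generated by the unordered multiset $\{X_1,\dots,X_j\}$ and by $X_{j+1},\dots,X_{2m}$. The variables $Y_{j+1},\dots,Y_{2m}$ are $\mathcal G_j$-measurable. Exchangeability and the hypothesis give $\mathbb E[Y_j\mid\mathcal G_j]\le s/j\le s/m$, so $\mathbb E[e^{Y_j}\mid\mathcal G_j]\le e^{2s/m}$. Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ gives
$$\mathbb E\exp\Big(\sum Y_j\Big)\le e^{2s}.$$

In the forward direction, $\mathbb E[e^{-Y_j}\mid X_1,\dots,X_{j-1}]=1-(1-e^{-1})p_{j-1}\le e^{-p_{j-1}/2}$. Hence
$$\mathbb E\exp\Big(\sum(p_{j-1}/2-Y_j)\Big)\le1.$$

By Cauchy–Schwarz, $\mathbb E\exp(\sum p_{j-1}/4)\le e^s$. Monotonicity of $\mathcal E$ gives $\sum p_{j-1}\ge mp_{2m}$. Markov's inequality completes the proof. ∎

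## B Omitted Proof from Section 3.3

*Proof of Proposition 3.* Draw $(\omega,i)$ and, independently, $\mathbf j=(j_1,\dots,j_m)\sim\nu^m$. In state $\omega$, the target is $h_\omega$ and the data distribution is the law of $Z_\omega(j)$ for $j\sim\nu$. The sample is $S=\{Z_\omega(j_l)\}_{l\le m}$.

To attack the test example $Z_\omega(i)$, add the twin $Z_{\omega'}(j_l)$ for each $l$ at which it differs from $Z_\omega(j_l)$. The resulting multiset $T$ is unchanged when $(\omega,i)$ is replaced by $(\omega',i')$. The test input is also unchanged, and its label is reversed.

Let $\psi(\omega,i,\mathbf j)$ be the probability that the learner errs on the test example given $T$. If the learner is undefined on $T$, let it predict $+1$. Then $\psi(\omega,i,\mathbf j)+\psi(\omega',i',\mathbf j)=1$. The involution preserves the measure, so $\mathbb E\psi=1/2$.

Call the attack *legal* if it adds at most $t$ examples and all of them agree with $h_\omega$. A mislabeled twin occurs with probability at most $m\,p_{\mathsf{bad}}\le1/8$. If $m\le t$, the budget is never exceeded. Otherwise, by Markov's inequality, it is exceeded with probability at most $m\,p_{\mathsf{move}}/t\le1/8$. Therefore
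$$Y(\omega,\mathbf j)=\frac1{|I|}\sum_{i\in I}\psi(\omega,i,\mathbf j)\,\mathbf 1[\text{legal}]\in[0,1]$$
has mean at least $1/4$, which forces $\Pr[Y>1/8]\ge1/7$. The same bound holds conditionally on some state $\omega$. Finally, $\mathsf{atk}(S)\ge8\varepsilon Y$. ∎

## C Proof of Theorem 3.4: Attackers with a Budget

### C.1 The Upper Bound

Since $M_t\le M_\infty$, it suffices to show $M_t\lesssim(tV+\log(1/\delta))/\varepsilon$.

Regard each target as a partial classifier defined on $\mathcal X_h$. If this class shatters $2k$ points, group them into pairs $(x_i,x_i')$ and give each pair opposite labels. For every sign vector $\sigma$, this yields $\|\sum_i\sigma_i(x_i-x_i')\|\ge2\gamma k$. The mean square over random signs is at most $4k$, so $k\le\gamma^{-2}$. The VC dimension is therefore at most $\min\{d+1,2\gamma^{-2}+1\}\le3V$.

We now use the optimal bound for partial classes from [ACSZ23]. It provides a learner $\mathcal B$ and an absolute constant $C_0$ with the following property. For $n$ divisible by $4$ and every $\eta\in(0,1)$, with probability at least $1-\eta$ over $n$ clean samples,
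$$\mathrm{err}(\mathcal B)\le C_0\,\frac{V+\log(2/\eta)}n.$$
Integrating this tail gives
$$\mathbb E\exp\Big(\frac{n\,\mathrm{err}(\mathcal B)}{2C_0}\Big)\le2e^{(V+\log2)/2}\le e^{2V}.$$
Let $\mathcal B$ predict $+1$ wherever it is otherwise undefined.

Take $m=4tn$. Given $T$, run $\mathcal B$ on every ordered $n$-tuple drawn from $T$ without replacement, and predict by majority. A random tuple contains a poison point with probability at most $tn/m=1/4$. Conditionally on containing none, it is a uniform tuple from $S$. So if the majority errs at $x$, at least a quarter of the tuples from $S$ err at $x$. By Markov's inequality, $\mathsf{atk}(S)\le4U$, where $U$ is the average error of $\mathcal B$ over the tuples from $S$.

Following [Hoe63], write $U$ as an average, over permutations of $S$, of the mean error on $4t$ disjoint consecutive blocks. For each permutation, these blocks are independent clean samples. Jensen's inequality gives $\mathbb E\exp(mU/(2C_0))\le e^{8tV}$. So with probability at least $1-\delta$,
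$$\mathsf{atk}(S)\le\frac{8C_0\,(8tV+\log(1/\delta))}m.$$
Choosing the least admissible $n$ that makes this at most $\varepsilon$ proves part 1. ∎

### C.2 A Product of Mirrored Constellations

**Proposition 4.** *Let $r,B,\ell$ be positive integers with $6rB\ell\le d$ and $B\le(64\gamma)^{-2}$. Put $q=1/(16\gamma\sqrt B)\ge4$ and $Q=Bq^\ell/4$. Then*
$$M_t\ge\frac1{64\varepsilon}\min\Big\{\frac{tB}r,\ Q^{r/2}\Big\}.$$

*Proof.* **One block.** Use Construction 1 with $k=2\ell+2$ and $g=3\gamma\sqrt B\le3/64$. Take a largest code $z_1,\dots,z_L$ with inner products at most $\alpha=1-2g/\gamma_\star$. Since $1-\alpha^2\le4g/\gamma_\star\le1/q$, inequality (3) gives $L\ge q^\ell$.

For a state $\omega=(O,\sigma)$, define vectors in $\mathbb R^{k+1}$ by
$$W_\omega=\sigma\Big(Oe,\ g-\tfrac1{\sqrt3}\Big),\qquad p_\omega(j)=\frac\sigma{\sqrt2}\big(x_\omega(j),1\big).$$
Then $\|W_\omega\|^2\le4/3$ and $\|p_\omega(j)\|=1$. By (6),
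$$\langle W_\omega,p_\omega(j)\rangle=\frac g{\sqrt2},\qquad p_{\omega^i}(i)=-p_\omega(i),\qquad\langle W_\omega,p_{\omega^i}(j)\rangle\ge\frac g{\sqrt2}\ \text{ for }j\ne i.\tag{7}$$

**The product.** Take $rB$ orthogonal copies of $\mathbb R^{k+1}$, indexed by $[r]\times[B]$, and a unit vector $e_0$ orthogonal to all of them. This uses $rB(2\ell+3)+1\le d$ dimensions. A state $\omega$ now consists of independent states $\omega_{s,n}$, one for each block. Its target has bias $0$ and normal $W/\|W\|$, where
$$W=e_0+\frac1{\sqrt{rB}}\sum_{s,n}W_{\omega_{s,n}},\qquad\|W\|^2\le\frac73.$$

Let $I=([B]\times[L])^r\times\{\pm1\}$. For $J=((n_1,j_1),\dots,(n_r,j_r))$, set
$$Z_\omega(J,y)=\Big(\frac y{\sqrt r}\sum_{s=1}^rp_{\omega_{s,n_s}}(j_s),\ y\Big),\qquad Z_\omega(0)=(e_0,+1).$$
All inputs are unit vectors. By (7), $Z_\omega(J,y)$ is correctly labeled with margin $g/(\sqrt{2B}\,\|W\|)\ge3\gamma/\sqrt{14/3}\ge\gamma$. The point $e_0$ has margin $1/\|W\|\ge\gamma$.

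The involution sends $(\omega,(J,y))$ to $(\omega',(J,-y))$, where $\omega'$ flips block $(s,n_s)$ at index $j_s$ for every $s$. By the middle identity in (7), this keeps the test input and reverses its label. So we have a flip system.

**Counting twins.** Fix the test index $(J,y)$. The example $Z_\omega(0)$ equals its twin. An example with index $(\tilde J,\tilde y)$ can differ from its twin only if $\tilde n_s=n_s$ for some $s$. Hence $p_{\mathsf{move}}\le8\varepsilon r/B$.

Let $x$ be the input of this twin. Then $\tilde y\langle W,x\rangle$ is a positive multiple of a sum of $r$ terms. By (7), term $s$ equals $-g/\sqrt2$ if $(\tilde n_s,\tilde j_s)=(n_s,j_s)$, and it is at least $g/\sqrt2$ otherwise. A mislabeled twin thus needs at least $r/2$ such coincidences. A union bound gives
$$p_{\mathsf{bad}}\le8\varepsilon\,2^r(BL)^{-r/2}\le8\varepsilon\,Q^{-r/2}.$$
Proposition 3 now applies to every $m$ up to the claimed bound. ∎

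### C.3 Choosing the Parameters

*Proof of part 2.* Take $C=2^{27}$ and
$$r=4K+2,\qquad B=\Big\lfloor\frac V{2^{12}r}\Big\rfloor\ge2^{12},\qquad\ell=\Big\lfloor\frac dV\Big\rfloor\ge\max\Big\{1,\frac{\gamma^2d}2\Big\}.$$
The hypotheses of Proposition 4 hold. Moreover,
$$Q\ge B,\qquad Q\ge4^\ell\ge2^{\gamma^2d},\qquad Q\ge\frac{Bq}4=\frac{\sqrt B}{64\gamma}\ge\frac1\gamma.$$
Therefore $Q^{r/2}=Q^{2K+1}\ge B(2^{\gamma^2d}/\gamma)^K\ge tB$. It follows that $M_t\ge tB/(64r\varepsilon)\gtrsim tV/(K^2\varepsilon)$. Theorem 3.3 supplies the term $\log(1/\delta)/\varepsilon$. ∎

*Proof of part 3.* Let $\ell=\lceil\log_2(2t)\rceil$. If $V<2^{12}\ell$, then Theorem 3.3 gives
$$M_t\gtrsim\min\{t,N\}\gtrsim\min\{tV,N\}/\ell.$$
Otherwise, apply Proposition 4 with $r=2$ and $B=\lfloor V/(2^{12}\ell)\rfloor\ge1$. Here $Q\ge B\,4^{\ell-1}\ge tB$, so $M_t\ge tB/(128\varepsilon)\gtrsim tV/\ell$. ∎
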